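\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\proof}{\noindent {\textbf{Proof}}:\ }
\def\qed{{\hspace*{0mm}\hfill $\Box $\vspace{3mm}}}

\def\RR{\mathbb R}
\def\E{\mathbb E}
\def\cK{\mathcal K}
\def\cT{\mathcal T}
\def\bb{\mathbf b}
\def\bp{\mathbf p}
\def\br{\mathbf r}
\def\bv{\mathbf v}
\def\bw{\mathbf w}
\def\bz{\mathbf z}
\def\one{\mathbf 1}
\def\tO{\widetilde O}
\def\tr{\mathop{\mathrm{tr}}}
\newcommand{\ga}{\alpha}
\newcommand{\gf}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Boole's probability bounding problem for unbiased random events, a sharp threshold, and faces of the cut polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boole (1854) asked what the probabilities of $n$ events and of their pairwise intersections imply about the probability of their union. Hailperin (1965) expressed the sharp bounds as the optima of an exponentially large linear program. We analyze this program for random inputs, in which each of $N$ sample points belongs to each event independently with probability $1/2$, the remaining mass lies outside all events, and $N/n\to\ga\in(0,\infty)$. For $\ga<1$ a theorem of Odlyzko (1988) implies that, with high probability, the input determines the whole distribution. We prove that $\ga=1$ is a sharp threshold. For every $\ga>1$, with high probability, the input lies on no facet of the correlation polytope, and determines no probability except by linear identities. If the $N$ points are equally likely and have a fixed total mass $u$, then the sharp upper bound jumps from $u$ to $1$, and the sharp lower bound becomes $u-(1-1/\ga+o(1))u/n$. The closed form bound of Gallot and Kounias attains this value, while the aggregations of Boros and Lee with inequalities in at most $n^{1/3}$ variables do not. It also follows that $n$ is the sharp threshold for the number of uniform random cuts of $K_n$ that span a face of the cut polytope.
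\end{abstract}

\section{Introduction}\label{intro}

In the union-bounding problem of Boole \cite{Boole} we are told the probabilities of $n$ events and of their pairwise intersections, and we have to find the smallest and largest possible probability of their union. Hailperin \cite{Hailperin} showed that these two numbers, $LB(H)$ and $UB(H)$, are the optima of a linear program with $2^n$ variables. A long line of work looks for efficiently computable substitutes, from the closed form bounds of Chung and Erd\H{o}s \cite{CE}, Gallot \cite{Gallot}, and Kounias \cite{Kounias} to the polynomially solvable models of \cite{BSTV,PG,YAT}. Boros and Lee \cite{BL} proved that the aggregation of \cite{YAT} becomes exact once it includes the inequalities given by all nonnegative quadratic pseudo-Boolean functions. They also tested a polynomial subfamily of these on randomly generated inputs, stopping at $n=21$ because of the cost of computing the sharp bounds. Kaski, Mannila, and Mohapatra \cite{KMM} have since proved that, when the prescribed pairs are part of the input, computing the sharp bounds is NP-hard even for feasible data.

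This leaves the question behind such experiments. What are the sharp bounds of a large random input, and which efficient bounds come close to them? We answer it for the basic model in which the events are independent uniform random subsets of $N$ sample points, and $N/n\to\ga\neq 1$. All statements below hold with probability tending to one.

For $\ga<1$ the input determines the distribution. This is a quick consequence of a theorem of Odlyzko \cite{Odlyzko}, which we record in Section \ref{few}. Our main result, proved in Sections \ref{density} and \ref{many}, is that the opposite extreme holds for every $\ga>1$: the input satisfies every nontrivial valid inequality strictly, and so each of the $2^n$ atoms can have positive probability. For equally likely points of total mass $u$ we obtain
\[
LB(H)=u\left(1-\frac{1-1/\ga+o(1)}{n}\right)
\quad\text{ and }\quad
UB(H)\geq\min\{1,\,c\,u\sqrt n\},
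\]
where $c>0$ depends only on $\ga$. The Gallot--Kounias bound has the same expansion as $LB(H)$. In Section \ref{aggregation} we show that the models of \cite{BL} with inequalities in at most $n^{1/3}$ variables do not detect the threshold. Their lower bound is $u(1-(1+o(1))/n)$ for every $\ga$, as is that of Chung and Erd\H{o}s.

In polyhedral terms, $(1-\varepsilon)n$ random cuts of $K_n$ are the vertices of a face of the cut polytope, while $(1+\varepsilon)n$ random cuts lie on no common facet. For low dimensional faces of this polytope see \cite{DL}, and for faces of its semidefinite relaxation spanned by random cuts see Tropp \cite{Tropp}. In statistical terms, $n$ is the threshold number of uniform samples for the existence of the maximum likelihood estimate in the complete Ising model. Thresholds of this kind for other discrete exponential families were studied in \cite{BBS}. The standard way to place a matrix in the cut polytope is Gaussian rounding \cite{GW,Nesterov}, used recently for volume estimates in \cite{ADD}. In our setting it requires $(1-\ga^{-1/2})^2>1-2/\pi$, that is $\ga>6.33\ldots$. We know of no earlier argument that reaches $\ga=1$.

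Instead of rounding a Gaussian vector, we condition it to lie very close to a sign vector. We then show that the conditioned vector keeps enough of its Gaussian moments for all quadratic functions at once. Two ingredients come from elsewhere. The second moment computation is of the kind used for symmetric perceptrons \cite{APZ}. The expansion of a planted density into Hermite diagrams is the device behind pseudo-calibration \cite{BHK}, which was applied in \cite{GJJPR} to the equations $(\br_i\cdot\bw)^2=1$ that we also use. That work builds pseudo-distributions in a range where the equations have no solution, whereas we need an actual distribution.

\section{Notation and terminology}\label{notation}

Let $V=\{1,\dots,n\}$, and let $x_S$, $S\subseteq V$ be the probability of the \emph{atom} in which exactly the events $A_i$, $i\in S$ occur. Given the probabilities $p_Q$ of the intersections $\bigcap_{i\in Q}A_i$, with $p_\emptyset=1$, Hailperin's constraints are
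\begin{equation}\label{e-H}
\sum_{S\supseteq Q}x_S=p_Q\quad\forall\, Q\subseteq V,\ |Q|\leq 2,
\qquad x_S\geq 0\quad\forall\, S\subseteq V .
\end{equation}
The minimum and maximum of $\sum_{S\neq\emptyset}x_S$ are $LB(H)$ and $UB(H)$. The feasible inputs form the \emph{correlation polytope}. If we drop the equation for $Q=\emptyset$ and call the resulting optima $Z^{\min}$ and $Z^{\max}$, then $LB(H)=Z^{\min}$ and $UB(H)=\min\{1,Z^{\max}\}$ for feasible inputs, see \cite{BL}. Both $Z^{\min}$ and $Z^{\max}$ are positively homogeneous in $(p_Q\mid Q\neq\emptyset)$.

We write $p_i$ and $p_{ij}$ for the input values, set $p_{ii}=p_i$, and let $\bp=(p_i)$ and $P=(p_{ij})$. The Gallot--Kounias bound is
\[
LB(GK)~=~\max_{\bb:\ \bb^TP\bb>0}\frac{(\bb^T\bp)^2}{\bb^TP\bb}~=~\bp^TP^{+}\bp~\leq~LB(H),
\]
where $P^+$ is the pseudoinverse of $P$.

To define a \emph{random input}, choose independent uniform subsets $S_1,\dots,S_N$ of $V$. Give them positive weights of total $u\leq 1$, give $\emptyset$ the weight $1-u$, and compute the values $p_Q$ from this distribution. We assume $N/n\to\ga\in(0,\infty)$, and \emph{with high probability} means with probability tending to $1$. With high probability no $S_s$ is empty, and then the union has probability $u$. We speak of \emph{equal weights} if each $S_s$ has weight $u/N$.

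\bigskip\noindent
We collect a few conventions and standard facts.
\begin{itemize}
\item Let $\bz(S)\in\{\pm1\}^{n+1}$ have coordinates $z_0=1$, and $z_i=-1$ exactly for $i\in S$. The matrix $C=\sum_Sx_S\bz(S)\bz(S)^T$ is an invertible linear encoding of the input. Let $\cK_n$ be the cone generated by the matrices $\bz\bz^T$, $\bz\in\{\pm1\}^n$. Its members with unit diagonal form the cut polytope of $K_n$, written in sign variables. We call a symmetric matrix $F$ \emph{valid} if $\bz^TF\bz\geq0$ for all sign vectors $\bz$. By duality, a symmetric $M$ lies in $\cK_n$ if and only if $\langle F,M\rangle=\tr(FM)\geq0$ for all valid $F$.

\item Since $\bz(\emptyset)=\one$, we have
\begin{equation}\label{e-LB}
\begin{aligned}
1-LB(H)&=\max\{x\mid C-x\one\one^T\in\cK_{n+1}\},\\
1-LB(GK)&=\max\{x\mid C-x\one\one^T\succeq0\}.
\end{aligned}
\end{equation}
For the second line note that $C-x\one\one^T$ is congruent to $\left(\begin{smallmatrix}1-x&\bp^T\\ \bp&P\end{smallmatrix}\right)$. If $C$ is nonsingular, the second maximum is $1/(\one^TC^{-1}\one)$.

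\item The symbol $\tO$ hides fixed powers of $\log N$. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every fixed $A$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm.

\item By $R$ we denote an $n\times N$ matrix with independent uniform entries $\pm N^{-1/2}$. Its rows $\br_1,\dots,\br_n$ are unit vectors, and $\br$ stands for a random vector with their distribution. Outside an event of negligible probability $R$ has operator norm $O(1)$. For a given unit vector $\bv$ and a given symmetric $B$ with $\|B\|=1$, the inequalities of Hoeffding and Hanson--Wright show that
\begin{equation}\label{e-conc}
|\br\cdot\bv|\leq\frac{\log N}{\sqrt N}
\quad\text{ and }\quad
\left|\br^TB\br-\frac{\tr B}{N}\right|\leq\frac{\log^2N}{N}
\end{equation}
fail with negligible probability, uniformly in $\bv$ and $B$. See \cite{Vershynin} for these facts. For $\ga>1$, the theorems of Bai--Yin and Marchenko--Pastur (see \cite{BS}) give the limits in probability
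\begin{equation}\label{e-MP}
\lambda_{\min}(RR^T)\to(1-\ga^{-1/2})^2
\quad\text{ and }\quad
\frac1n\tr\,(RR^T)^{-1}\to\frac{\ga}{\ga-1}.
\end{equation}

\item We use Wick's formula, Mehler's formula, and hypercontractivity for polynomials of Gaussian and sign variables, see \cite{Janson}.
\end{itemize}

\section{The Case of Few Sample Points}\label{few}

Odlyzko \cite{Odlyzko} proved that if $m\leq n-10n/\log n$, then with high probability the span of $m$ independent uniform vectors of $\{\pm1\}^n$ contains no sign vector other than these vectors and their negatives. This settles the case $\ga<1$, and we include the deduction for completeness.

\begin{theorem}\label{t-few}
If $\ga<1$, then with high probability, for every choice of the weights, \eqref{e-H} has a unique solution and $LB(GK)=LB(H)=UB(H)=u$.
\end{theorem}

\proof
Multiply each of the vectors $\bz(\emptyset),\bz(S_1),\dots,\bz(S_N)$, and also each coordinate, by an independent random sign. This makes them independent and uniform, so Odlyzko's theorem applies to them. They are also linearly independent with high probability, since an $m$-dimensional subspace contains at most $2^m$ sign vectors.

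If $x_S>0$ in a solution of \eqref{e-H}, then $\bz(S)$ lies in the range of $C$, and hence $S\in\{\emptyset,S_1,\dots,S_N\}$. Linear independence then determines the values $x_S$. It also gives a vector $\bb$ with $\sum_{i\in S_s}b_i=1$ for all $s$. For this vector $\bb^T\bp=\bb^TP\bb=u$, so $LB(GK)\geq u$.
\qed

\section{A Conditioned Gaussian Vector}\label{density}

In this section $\ga>1$. Let $\bw,\bw'$ be independent standard Gaussian vectors in $\RR^N$, and let $g$ be a standard Gaussian number. The symbol $\E$ refers to these variables, while $\E_\br$ and $\E_R$ refer to the signs. The vector $R\bw$ has covariance matrix $RR^T$. We shall reweight $\bw$ so that every coordinate of $R\bw$ is close to $\pm1$.

Set
\[
\epsilon=\frac{1-1/\ga}{20}\quad\text{ and }\quad\sigma=N^{-1/2-\epsilon}.
\]
Fix a random variable $\vartheta$ with a smooth even density supported in $[-\frac12,\frac12]$. Let $\nu$ be the law of $\pm(1-\sigma^2\,\mathrm{Var}\,\vartheta)^{1/2}+\sigma\vartheta$, where the sign is uniform and independent. Then $\nu$ is symmetric, has variance $1$, and is supported within distance $\sigma$ of $\{\pm1\}$. Let $\gf$ be its density with respect to the standard Gaussian measure. We have $0\leq\gf\leq O(1/\sigma)$, and
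\begin{equation}\label{e-match}
\eta=\gf-1~\text{ is orthogonal to all polynomials in $g$ of degree at most $3$.}
\end{equation}
The $A$-th derivative of $\gf$ has Lebesgue $L^1$ norm $O(\sigma^{-A})$. Thus $\gf(x)=\int\hat\gf(s)e^{isx}ds$, where $\hat\gf$ is even and
\begin{equation}\label{e-decay}
|\hat\gf(s)|=O\big((1+\sigma|s|)^{-A}\big)\quad\text{ for every fixed }A\geq0.
\end{equation}

The characteristic functions of $\br\cdot\bw$ and of $(\br\cdot\bw,\br\cdot\bw')$, for fixed $\bw$ and $\bw'$, are
\[
\Phi_\bw(s)=\prod_{j=1}^N\cos\frac{sw_j}{\sqrt N}
\quad\text{ and }\quad
\Phi_{\bw,\bw'}(s,t)=\prod_{j=1}^N\cos\frac{sw_j+tw_j'}{\sqrt N}.
\]
Let $T=\sqrt N/(2\log N)$. We call $\bw$ \emph{regular} if the integral of $|\Phi_\bw|$ over $T\leq|s|\leq N$ is at most $e^{-\sqrt N}$. We call a pair $(\bw,\bw')$ regular if the same bound holds for $|\Phi_{\bw,\bw'}|$ over $T\leq\max\{|s|,|t|\}\leq N$. Define
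\[
\omega(\bw)=\frac{|\bw|^2-N}{\sqrt N},\qquad\bar\gf(\bw)=\E_\br\,\gf(\br\cdot\bw),
\]
and let $\Gamma$ be the set of regular $\bw$ with $|\omega(\bw)|\leq\log N$ and $\max_j|w_j|\leq\log N$.

Let $\Sigma$ be the Gram matrix of $\bw/\sqrt N$ and $\bw'/\sqrt N$. Since $0\leq\cos x\leq e^{-x^2/2}$ on $[-1,1]$, for $\bw,\bw'\in\Gamma$ we have
\begin{equation}\label{e-subg}
|\Phi_{\bw,\bw'}(s,t)|\leq e^{-(s,t)\Sigma(s,t)^T/2}\quad\text{ whenever }|s|,|t|\leq T.
\end{equation}

\begin{lemma}\label{l-regular}
For large $N$, each of $\bw$ and $(\bw,\bw')$ is irregular with probability at most $N^{-N/5}$, and the complement of $\Gamma$ has negligible probability. Uniformly on $\Gamma$ we have
\begin{equation}\label{e-one}
\bar\gf=1+\tO(N^{-1/2})\quad\text{ and }\quad\int_{|s|\leq\log N}s^2\hat\gf(s)\Phi_\bw(s)\,ds=\tO(N^{-1/2}).
\end{equation}
\end{lemma}

\proof
In the ranges that define regularity, the arguments of the $N$ cosines are independent Gaussians with standard deviation at least $1/(2\log N)$. Their densities modulo $\pi$ are $O(\log N)$, so $\E|\cos|^m=O(m^{-1/2}\log N)$. Let $H$ be either of the two integrals, and take $m=\sqrt N$. By Jensen's inequality,
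\[
\E H^m\leq(4N^2)^m\big(O(N^{-1/4}\log N)\big)^N .
\]
Markov's inequality now gives the first claim, and Gaussian tail bounds give the second.

Next, $\bar\gf=\int\hat\gf\,\Phi_\bw$. On $\Gamma$ the range $|s|>\log N$ contributes a negligible amount, by \eqref{e-subg}, regularity, and \eqref{e-decay}. In the remaining range $\Phi_\bw(s)=e^{-s^2/2}(1+\tO(N^{-1/2}))$. Finally, $\int\hat\gf(s)e^{-s^2/2}ds=\E\gf(g)=1$, and $\int s^2\hat\gf(s)e^{-s^2/2}ds=\E[\gf(g)(1-g^2)]=0$.
\qed

For $\bw\in\Gamma$ set $\xi_i=\gf(\br_i\cdot\bw)/\bar\gf(\bw)-1$. Our weight function is
\[
L(\bw)=1_\Gamma(\bw)\prod_{i=1}^n(1+\xi_i).
\]
It is nonnegative, and
\begin{equation}\label{e-support}
L(\bw)>0\quad\text{ implies }\quad\big||\br_i\cdot\bw|-1\big|\leq\sigma\quad\forall\, i .
\end{equation}
Denote by $e_h$ the elementary symmetric polynomials, and let $L_{\geq m}=1_\Gamma\sum_{h\geq m}e_h(\xi_1,\dots,\xi_n)$. In particular $L=1_\Gamma+L_{\geq1}$.

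\begin{lemma}\label{l-second}
For every fixed $m\geq1$ and every function $G(\bw)$ that does not depend on $R$ we have
\[
\E_R\big(\E[L_{\geq m}G]\big)^2~\leq~\tO(N^{-m/2})\cdot\sup_\Gamma G^2 .
\]
\end{lemma}

\proof
For $\bw,\bw'\in\Gamma$ define $\psi$ by
\[
1+\psi=\frac{\E_\br[\gf(\br\cdot\bw)\gf(\br\cdot\bw')]}{\bar\gf(\bw)\bar\gf(\bw')}
=\frac{\iint\hat\gf(s)\hat\gf(t)\Phi_{\bw,\bw'}(s,t)\,ds\,dt}{\bar\gf(\bw)\bar\gf(\bw')}.
\]
The rows of $R$ are independent and $\E_R\,\xi_i=0$, so
\[
\E_R[L_{\geq m}(\bw)L_{\geq m}(\bw')]=\Psi,\quad\text{ where }\quad\Psi=\sum_{h\geq m}\binom nh\psi^h .
\]
It suffices to show that the integral of $|\Psi|$ over $\Gamma\times\Gamma$ is $\tO(N^{-m/2})$.

Let $\rho$ be the cosine of the angle between $\bw$ and $\bw'$. Its density is $O(\sqrt N)(1-\rho^2)^{(N-3)/2}$. Call a pair \emph{typical} if it is regular and $|\rho|\leq\log N/\sqrt N$. The other pairs have negligible probability, and $|\Psi|\leq(1+\psi)^n+N^{O(1)}$. So it is enough to show that $n\psi=\tO(N^{-1/2})$ on typical pairs, and that $(1+\psi)^n$ has a negligible integral over the rest of $\Gamma\times\Gamma$.

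Recall that $N^2\det\Sigma$ is a product of independent $\chi^2_N$ and $\chi^2_{N-1}$ variables. The formula for the negative moments of these variables gives
\begin{equation}\label{e-det}
\E(\det\Sigma)^{-(N-2)/2}=e^{O(N)}.
\end{equation}
We consider four cases, in which $\delta\in(0,1/4)$ is a sufficiently small constant.

\medskip\noindent\emph{Case 1: irregular pairs.}
By Esseen's concentration inequality (see \cite{TV}) and \eqref{e-subg}, the vector $(\br\cdot\bw,\br\cdot\bw')$ falls into a given square of side $1/T$ with probability
\[
O(T^{-2})\iint_{|s|,|t|\leq T}|\Phi_{\bw,\bw'}|=O\big(T^{-2}(\det\Sigma)^{-1/2}\big).
\]
Four such squares cover the support of $\gf(x)\gf(x')$, and this function is $O(\sigma^{-2})$. Hence $1+\psi\leq N^{3\epsilon}(\det\Sigma)^{-1/2}$. By H\"older's inequality, \eqref{e-det}, and Lemma \ref{l-regular}, these pairs contribute at most
\[
N^{3\epsilon n}\,e^{O(N)}\,N^{-\frac N5\left(1-\frac n{N-2}\right)},
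\]
which is negligible by the choice of $\epsilon$.

\medskip\noindent\emph{Case 2: regular pairs with $|\rho|>1-\delta$.}
For regular pairs the frequencies outside $|s|,|t|\leq T$ contribute a negligible amount. Thus \eqref{e-subg} gives $1+\psi\leq K(\det\Sigma)^{-1/2}$, with $K$ independent of $\delta$. In the present case $\det\Sigma\leq3\delta$, and so
\[
(1+\psi)^n\leq K^n(3\delta)^{(N-2-n)/2}(\det\Sigma)^{-(N-2)/2}.
\]
Since $\ga>1$, by \eqref{e-det} the integral is at most $e^{-N}$ if $\delta$ is small enough.

\medskip\noindent\emph{Case 3: regular pairs with $\delta<|\rho|\leq1-\delta$.}
Here and in Case 4 the eigenvalues of $\Sigma$ are bounded away from zero, so only the frequencies $|s|,|t|\leq\log N$ matter. For these, $\Phi_{\bw,\bw'}(s,t)=e^{-(s^2+2\rho st+t^2)/2}(1+\tO(N^{-1/2}))$. Up to $o(1)$, therefore, $1+\psi$ is the $\nu\times\nu$ average of the density of a $\rho$-correlated Gaussian pair relative to an independent pair. As $\nu$ concentrates at $\pm1$, we get uniformly
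\[
1+\psi=\frac{f(\rho)}{\sqrt{1-\rho^2}}+o(1),\quad\text{ where }\quad
f(\rho)=e^{-\rho^2/(1-\rho^2)}\cosh\frac{\rho}{1-\rho^2}.
\]
We claim that $f\leq1$. If $\rho^2\leq1/2$, this follows from $\cosh x\leq e^{x^2/2}$. If $\rho^2>1/2$, then
\[
f(\rho)=\tfrac12\left(e^{|\rho|/(1+|\rho|)}+e^{-|\rho|/(1-|\rho|)}\right)\leq\tfrac12\left(e^{1/2}+e^{-2}\right)<1 .
\]
Integrating against the density of $\rho$ gives at most $e^{o(N)}(1-\delta^2)^{(N-3-n)/2}$, which is negligible because $\ga>1$.

\medskip\noindent\emph{Case 4: regular pairs with $|\rho|\leq\delta$.}
Let $\rho'=\bw\cdot\bw'/N=(1+o(1))\rho$ and $\mu=N^{-2}\sum_jw_j^2w_j'^2=\tO(1/N)$. For $|s|,|t|\leq\log N$ put $\beta_j=\tan(sw_j/\sqrt N)\tan(tw_j'/\sqrt N)$. Then
\[
\Phi_{\bw,\bw'}(s,\pm t)=\Phi_\bw(s)\Phi_{\bw'}(t)\prod_j(1\mp\beta_j),
\]
and we have $\sum\beta_j=st\rho'+\tO(1/N)$, $\sum\beta_j^2=s^2t^2\mu+\tO(N^{-2})$, and $\sum|\beta_j|^3=\tO(N^{-2})$. Since $\hat\gf$ is even, we may replace the last product by its average over the two signs. This average is $\cosh(\sum\beta_j)\,e^{-\sum\beta_j^2/2}(1+\tO(N^{-2}))$, which equals
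\[
1+\tfrac12s^2t^2(\rho'^2-\mu)+e^{|st\rho'|}\left(O\big((st\rho)^4\big)+\tO\big(|\rho|/N+N^{-2}\big)\right).
\]
The first term integrates to $\bar\gf(\bw)\bar\gf(\bw')$, up to a negligible error. The second integrates to $(\rho'^2-\mu)\,\tO(1/N)$, by \eqref{e-one}. In the third, the factor $e^{|st\rho'|}$ is absorbed by $\Phi_\bw(s)\Phi_{\bw'}(t)\leq e^{-(s^2+t^2)/3}$. Hence
\[
|\psi|\leq K\rho^4+\tO\big(|\rho|/N+N^{-2}\big),
\]
again with $K$ independent of $\delta$. On typical pairs this gives $n\psi=\tO(N^{-1/2})$. For $\log N/\sqrt N<|\rho|\leq\delta$ and small $\delta$ it gives $(1+\psi)^n\leq e^{N\rho^2/4}$, whose integral against the density of $\rho$ over this range is negligible.
\qed

Lemma \ref{l-second} concerns functions chosen independently of $R$, whereas a facet through a random input would depend on $R$. We therefore need estimates that hold for many quadratic functions simultaneously. Let $\cT$ be the space of symmetric $N\times N$ matrices $B$ with $\br_i^TB\br_i=0$ for all $i$. We call $B$ \emph{admissible} if $B\in\cT$ and $\|B\|=1$. We call a unit vector $\bv$ admissible if $|\br_i\cdot\bv|\leq\log N/\sqrt N$ for all $i$. To these we associate
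\[
q(\bw)=\bw^TB\bw-\tr B,\qquad\ell(\bw)=\bv\cdot\bw,\qquad\tau=\frac{\tr B}{\sqrt N}\in[-1,1].
\]
Note that $\E q=0$, $\E q^2=2$, and $|\E q^3|=8|\tr B^3|\leq8$.

\begin{lemma}\label{l-diagram}
Fix $k\geq6$. With high probability there are numbers $\kappa_0,\dots,\kappa_3$, depending on $R$ but not on $B$ or $\bv$, such that
\begin{equation}\label{e-diagram}
\E[Lq^j\ell^l]=\sum_{h=0}^j\binom jh\tau^h\kappa_h\,\E[q^{j-h}\ell^l]+o(1)
\end{equation}
for all $j\leq3$ and $2j+l\leq k$, uniformly over admissible $B$ and $\bv$.
\end{lemma}

\proof
We may assume that $R$ has operator norm $O(1)$, and that distinct rows have inner products of absolute value at most $\log N/\sqrt N$. Let $G=q^j\ell^l$. By hypercontractivity $\|G\|_2=O(1)$.

\medskip\noindent\emph{Step 1: reduction to a bounded number of rows.}
Let $m=2k+1$, and apply Lemma \ref{l-second} to each orthonormal Hermite polynomial of degree at most $k$ in $\bw$. There are $O(N^k)$ of these, and each is $\tO(1)$ on $\Gamma$. So the projection of $L_{\geq m}$ to the polynomials of degree at most $k$ has expected squared norm $\tO(N^{-1/2})$. With high probability, therefore, $\E[L_{\geq m}G]=o(1)$ for all our $G$ simultaneously.

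Write $\eta_i=\eta(\br_i\cdot\bw)$ and $\bar\eta=\bar\gf-1$. Then $\xi_i=(\eta_i-\bar\eta)/(1+\bar\eta)$, and
\[
e_h(\xi_1,\dots,\xi_n)=(1+\bar\eta)^{-h}\sum_{a=0}^h\binom{n-a}{h-a}(-\bar\eta)^{h-a}e_a(\eta_1,\dots,\eta_n).
\]
For $h<m$ the sum is bounded by $N^{O(1)}$, and $\bar\eta=\tO(N^{-1/2})$ on $\Gamma$. Replacing $(1+\bar\eta)^{-h}$ by a Taylor polynomial of sufficiently large fixed degree, we get $L-L_{\geq m}=1_\Gamma\cdot(M+O(1/N))$, where
\[
M=\sum_{a,b}c_{ab}\,e_a(\eta_1,\dots,\eta_n)\,(n\bar\eta)^b
\]
has a bounded number of terms and bounded deterministic coefficients. As $|M|\leq N^{O(1)}$ everywhere, the factor $1_\Gamma$ can be dropped. Thus $\E[LG]=\E[MG]+o(1)$.

Fix $a$ and $b$, and take independent copies $R^1,\dots,R^b$ of $R$. Then $a!\,\E[Ge_a(\eta_1,\dots,\eta_n)(n\bar\eta)^b]$ is the average over these copies of
\begin{equation}\label{e-rows}
\sum\E\Big[G\prod_{s=1}^{a+b}\eta(\br_{(s)}\cdot\bw)\Big].
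\end{equation}
In this sum $\br_{(1)},\dots,\br_{(a)}$ run over distinct rows of $R$, and $\br_{(a+h)}$ runs over the rows of $R^h$. We may suppose that the copies have operator norm $O(1)$, and that each of their rows satisfies \eqref{e-conc} for $B$, for $\bv$, and for every other row in place of $\bv$. The exceptions have negligible probability, and all expressions below are bounded by $N^{O(1)}$. So the exceptions can be removed from or restored to any of our averages.

\medskip\noindent\emph{Step 2: reduction to polynomials.}
Let $\eta^D$ be the part of the Hermite expansion of $\eta$ of degree below $D$. Its coefficients are bounded, being integrals of fixed polynomials against $\nu$. By \eqref{e-match}, only degrees at least $4$ occur. We claim that for a large fixed $D$, replacing every $\eta$ in \eqref{e-rows} by $\eta^D$ changes the sum by $o(1)$.

We replace the factors one at a time, so that each error term has one factor $(\eta-\eta^D)(\br_{(s)}\cdot\bw)$. The $a+b$ variables $\br_{(t)}\cdot\bw$ have covariance matrix $I+o(1)$. Hence the conditional expectation of $G$ given these variables is a polynomial in them of degree at most $k$ with bounded coefficients. For each of its monomials we must estimate $\E[f_1(\br_{(s)}\cdot\bw)f_2]$. Here $f_1$ is orthogonal to the polynomials of degree below $D-k$, the function $f_2$ depends only on the other $a+b-1$ variables, and $\|f_1\|_2\|f_2\|_2=O(N^{a+b})$. The projection of $\br_{(s)}$ to the span of the other rows has length $\theta=\tO(N^{-1/2})$. By Mehler's formula the expectation is at most $\theta^{D-k}\|f_1\|_2\|f_2\|_2$ in absolute value. As \eqref{e-rows} has at most $n^{a+b}$ terms, the claim follows.

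\medskip\noindent\emph{Step 3: Wick's formula.}
It remains to evaluate \eqref{e-rows} when its $s$-th factor is a Hermite polynomial of degree $d_s\geq4$. Give this factor a \emph{row node} with $d_s$ half-edges. Give each factor $q$ a node with two half-edges, and each factor $\ell$ a node with one. Wick's formula expresses the expectation as a sum over a bounded number of perfect matchings of the half-edges, with no pair inside a node.

Following the paths through the $q$-nodes, we see that the value of a matching is a product of constants $\tr B^r$ ($r\geq2$) and $\bv^TB^r\bv$ ($r\geq0$), all in $[-1,1]$, and of factors that involve rows. A \emph{loop} is a factor $\br_{(s)}^TB\br_{(s)}$. It vanishes for $s\leq a$, because $B\in\cT$. For $s>a$ we split it into a main part $\tau/\sqrt N$ and a remainder $\tO(1/N)$, and expand the product. The half-edges at the row nodes are then of three kinds.
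\begin{itemize}
\item \emph{Ordinary} half-edges belong to a factor $\br_{(s)}\cdot\br_{(t)}$ with $s\neq t$, or to the main part of a loop. Each accounts for a factor $\tO(N^{-1/4})$.
\item \emph{Light} half-edges belong to a factor $\br_{(s)}\cdot\bv$, or to the remainder of a loop. Each accounts for a factor $\tO(N^{-1/2})$.
\item \emph{Marked} half-edges belong to a factor $\br_{(s)}^TB^r\br_{(t)}$ with $s\neq t$ and $r\geq1$, to a factor $\br_{(s)}^TB^r\bv$ with $r\geq1$, or to a factor $\br_{(s)}^TB^r\br_{(s)}$ with $r\geq2$.
\end{itemize}
Let $m_s$ be the number of marked half-edges at node $s$. They lead to different $q$-nodes, so $m_s\leq j\leq3$.

We bound a factor of the last type by the product of two factors $|B\br_{(s)}|$. Every marked factor, viewed as an array indexed by the choices of its one or two rows, now has Euclidean norm $O(1)$. This is because $\|B\|=1$ and the matrices $R,R^h$ have bounded operator norms. The $s$-th summation index occurs in exactly $m_s$ of these arrays. If $m_s<2$, we insert $2-m_s$ all-one vectors with this index, each of norm $\sqrt n$. Now every index occurs in at least two arrays. Applying the Cauchy--Schwarz inequality to one index at a time, we bound the sum of the absolute values of the products by the product of the norms.

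Thus a node $s$ with $l_s$ light half-edges contributes a factor $\tO(N^{\gamma_s})$ to the whole sum, where
\[
\gamma_s=\max\Big\{0,1-\frac{m_s}2\Big\}-\frac{d_s-m_s}4-\frac{l_s}4 .
\]
Since $d_s\geq4$ and $m_s\leq3$, we always have $\gamma_s\leq0$, and $\gamma_s\leq-1/4$ unless $m_s=l_s=0$. So the terms with a light or a marked half-edge add up to $\tO(N^{-1/4})$.

In each remaining term some $h$ of the $q$-nodes form main parts of loops, and the other $q$-nodes and the $\ell$-nodes are matched among themselves. These terms add up to $\binom jh\tau^h\E[q^{j-h}\ell^l]$ times a number that does not depend on $B$, $\bv$, $j$, or $l$. We average this number over the copies, and sum it with the appropriate coefficients over the degrees $d_s$ and over $a$ and $b$. The result is $\kappa_h$.
\qed

We do not have to compute the numbers $\kappa_h$ from their definition. They can be read off from a single admissible matrix.

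\begin{lemma}\label{l-moments}
There is a constant $K\geq1$, depending only on $\ga$, such that for every fixed $k\geq6$ the following holds with high probability. Uniformly over admissible $B$ and $\bv$, and for $0\leq l\leq k-2$,
\[
\E[L\ell^l]=\E\ell^l+o(1),\qquad\E[Lq\ell^l]=\E[q\ell^l]+o(1),
\]
\[
2-o(1)\leq\E[Lq^2]\leq K,\qquad|\E[Lq^3]|\leq K.
\]
\end{lemma}

\proof
By Lemma \ref{l-second} with $m=1$, the values $\E[L\omega^j]$ for $j=0,1,2,3$ converge in probability to $1,0,2,0$. In particular $\kappa_0=1+o(1)$. By \eqref{e-MP} we may assume that
\begin{equation}\label{e-norm}
\|R^TYR\|\geq\lambda\|Y\|\quad\text{ for all symmetric $n\times n$ matrices }Y,
\end{equation}
where $\lambda>0$ depends only on $\ga$.

Let $J$ be the orthogonal projection of the identity matrix to $\cT$. The orthogonal complement of $\cT$ is spanned by the matrices $\br_i\br_i^T$, so $J=I-\sum_id_i\br_i\br_i^T$ for some reals $d_i$. From $\|I-J\|\leq\sqrt N$ and \eqref{e-norm} we get $\sum|d_i|=O(N)$. The projector to the kernel of $R$ belongs to $\cT$, and thus $N-n\leq\|J\|^2=\tr J\leq N$.

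Consider the admissible matrix $J/\|J\|$, with associated $q_*$ and $\tau_*$. Then $1-n/N\leq\tau_*^2\leq1$. By \eqref{e-support}, wherever $L>0$ we have
\[
q_*=\frac{|\bw|^2-N-\sum_id_i\big((\br_i\cdot\bw)^2-1\big)}{\tau_*\sqrt N}=\frac{\omega}{\tau_*}+O(N^{-\epsilon}).
\]
Hence the values $\E[Lq_*^j]$ for $j=1,2,3$ are $o(1)$, $2/\tau_*^2+o(1)$, and $o(1)$. Substituting these into \eqref{e-diagram} with $l=0$, we obtain in turn
\[
\kappa_1=o(1),\qquad\tau_*^2\kappa_2=2/\tau_*^2-2+o(1),\qquad|\tau_*^3\kappa_3|\leq8+o(1).
\]
So $\kappa_2\geq-o(1)$, and $\kappa_2$ and $\kappa_3$ are bounded in terms of $\ga$. All claims now follow from \eqref{e-diagram}.
\qed

\section{The Case of Many Sample Points}\label{many}

We can now show that every valid inequality has a definite slack at $RR^T$.

\begin{theorem}\label{t-matrix}
Let $N/n\to\ga\in(1,\infty)$ and $C=RR^T$. There is a constant $c>0$, depending only on $\ga$, such that for every fixed $\delta\in(0,1)$ the following hold with high probability.
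\begin{itemize}
\item[(a)] $C+\Delta\in\cK_n$ for every symmetric $\Delta$ with zero diagonal and $\|\Delta\|\leq c$.
\item[(b)] For all $\bz\in\{\pm1\}^n$ simultaneously,
\[
C-\frac{1-\delta}{\bz^TC^{-1}\bz}\,\bz\bz^T~\in~\cK_n .
\]
\end{itemize}
\end{theorem}

Note that the factor $1-\delta$ in (b) cannot be replaced by any number above $1$, since the matrix would no longer be positive semidefinite.

\medskip
\proof
Choose a polynomial $f$ with $\E f(g)^2=1$ and $\beta=\E[g^2f(g)^2]\leq\delta/2$. It exists because polynomials are dense in $L^2$ of the Gaussian measure weighted by $1+g^2$. Assume \eqref{e-norm}, the bound on the operator norm of $R$, and the conclusions of Lemma \ref{l-moments} with $k=6+2\deg f$.

Let $F$ be valid, let $F_0$ be its off-diagonal part, and let $m=\langle F,C\rangle$. We have $m\geq0$, since $C\in\cK_n$. By duality it suffices to prove
\begin{equation}\label{e-dual}
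m\geq c\|F_0\|\qquad\text{ and }\qquad m\geq(1-\delta)\frac{\bz^TF\bz}{\bz^TC^{-1}\bz}.
\end{equation}
Note that $\bz^TC^{-1}\bz$ is at least a constant times $n$. If $F_0=0$, then $\bz^TF\bz=m$ and both inequalities are clear. So let $F_0\neq0$. All error terms below are uniform in $F$ and $\bz$.

The projection of $R^TF_0R$ to $\cT$ has the form $B=R^T(F_0+D)R$, where $D$ is diagonal with entries $d_i$. By \eqref{e-norm} we have $B\neq0$, and we scale $F$ so that $B$ is admissible. Then $\|F_0\|$ and $\|D\|$ are at most $1/\lambda$. Since $\|C\|=O(\sqrt n)$, it follows that
\begin{equation}\label{e-trace}
\sum_i|d_i|=O(\sqrt n)\quad\text{ and }\quad0\leq\tr F=m-\langle F_0,C\rangle\leq m+O(\sqrt n).
\end{equation}

The function $\tr F+\bz^TF_0\bz$ is multilinear, so it is nonnegative on the whole cube $[-1,1]^n$. If $L(\bw)>0$, then $R\bw/(1+\sigma)$ lies in this cube, and hence $(R\bw)^TF_0(R\bw)\geq-(1+\sigma)^2\tr F$. Furthermore,
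\[
q(\bw)=(R\bw)^TF_0(R\bw)-\langle F_0,C\rangle+\sum_id_i\big((\br_i\cdot\bw)^2-1\big).
\]
Using \eqref{e-support}, \eqref{e-trace}, and $\sigma\sqrt n=o(1)$, we conclude that
\begin{equation}\label{e-positive}
q+m'\geq0\quad\text{ wherever }L>0,\quad\text{ for a number }m'=m+o(1+m).
\end{equation}

We integrate \eqref{e-positive} against two squares. First, Lemma \ref{l-moments} gives
\[
0\leq\E\big[L(q+m')(1-q/K)^2\big]\leq2m-\frac4K+\frac1K+o(1+m).
\]
For large $n$ we thus have $m\geq1/K\geq(\lambda/K)\|F_0\|$, which is the first inequality of \eqref{e-dual}.

For the second, let $h=\bz^TC^{-1}\bz$ and $\bv=R^TC^{-1}\bz/\sqrt h$. This is a unit vector with $R\bv=\bz/\sqrt h$, so it is admissible. By \eqref{e-trace},
\[
\bv^TB\bv=\frac{\bz^TF\bz-\tr F+\sum_id_i}{h}=\frac{\bz^TF\bz}{h}+o(1+m).
\]
The conditional expectation of $q$ given $\ell$ is $\bv^TB\bv\,(\ell^2-1)$. Hence \eqref{e-positive} and Lemma \ref{l-moments} give
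\[
0\leq\E\big[L(q+m')f(\ell)^2\big]=m-(1-\beta)\frac{\bz^TF\bz}{h}+o(1+m).
\]
As $m\geq1/K$, the error term is $o(m)$, and the second inequality of \eqref{e-dual} follows.
\qed

Translating back to probabilities, we arrive at our main result.

\begin{theorem}\label{t-main}
For a random input with $N/n\to\ga\in(1,\infty)$ the following hold with high probability.
\begin{itemize}
\item[(a)] For every choice of the weights the input is an interior point of the correlation polytope, and \eqref{e-H} has a solution with $x_S>0$ for all $S\subseteq V$. The input determines the probability of a Boolean combination of the events only if its indicator is a polynomial of degree at most $2$ in the indicators of the events. In particular $LB(H)<UB(H)$.
\item[(b)] For equal weights, both $LB(H)$ and $LB(GK)$ are equal to
\[
u\left(1-\frac{1-1/\ga+o(1)}{n}\right).
\]
\item[(c)] For equal weights, $UB(H)\geq\min\{1,c'u\sqrt n\}$, where $c'>0$ depends only on $\ga$. In particular $UB(H)=1$ if $u$ is fixed.
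\end{itemize}
\end{theorem}

\proof
Consider first equal weights with $u=1$. Multiplying each $\bz(S_s)$ by an independent random sign makes it uniform in $\{\pm1\}^{n+1}$, and does not change $C$. So Theorem \ref{t-matrix} applies, with $n+1$ rows.

Its part (a) says that this input is an interior point. Any other choice of the weights gives a convex combination of this input, with a positive coefficient, and of another feasible input. Hence it also gives an interior point. An interior point of a polytope is a strictly positive convex combination of all vertices. Once \eqref{e-H} has a strictly positive solution, a linear function of the $x_S$ is constant on its solutions only if it is a linear combination of the left hand sides of the equations. The indicator of the union has degree $n$, and (a) follows.

By homogeneity it is enough to prove (b) for $u=1$. By \eqref{e-LB} and Theorem \ref{t-matrix}(b), for every fixed $\delta$ we have
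\[
\frac{1-\delta}{\one^TC^{-1}\one}\leq1-LB(H)\leq1-LB(GK)=\frac1{\one^TC^{-1}\one}.
\]
The law of $C$ is invariant under sign changes of the coordinates. So $\one^TC^{-1}\one$ has the same law as $\bz^TC^{-1}\bz$ with an independent uniform $\bz$. Given $C$, the latter has mean $\tr C^{-1}$ and variance at most $2\|C^{-1}\|^2$. By \eqref{e-MP}, $\one^TC^{-1}\one/n$ tends to $\ga/(\ga-1)$ in probability, which proves (b).

For (c) let again $u=1$, and set $t=c'/\sqrt n$. Obtain $C'$ from $C$ by subtracting $4t$ from the diagonal entries and $2t$ from the other entries of row and column $0$. The matrix $C'/(1-4t)-C$ has zero diagonal and norm $O(t\sqrt n)$. For small $c'$, therefore, $C'\in\cK_{n+1}$ by Theorem \ref{t-matrix}(a). The identities
\[
2p_i=C_{00}-C_{0i}\quad\text{ and }\quad4p_{ij}=C_{00}-C_{0i}-C_{0j}+C_{ij}
\]
show that the nonnegative weights representing $C'$ have the moments $p_i-t$, and $p_{ij}$ for $i\neq j$. Adding $t$ to the weight of every singleton restores the input. Thus $Z^{\max}\geq nt=c'\sqrt n$, and homogeneity gives the claim for general $u$.
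\qed

\begin{corollary}\label{c-cut}
Fix $\varepsilon\in(0,1)$ and choose $N$ independent uniform cuts of $K_n$. If $N\leq(1-\varepsilon)n$, then with high probability they are the vertices of a simplex face of the cut polytope. If $N\geq(1+\varepsilon)n$, then with high probability they lie on no common facet.

Likewise, consider $N$ independent uniform samples from $\{\pm1\}^n$, and the Ising model with all external fields and pair interactions as parameters. With high probability the maximum likelihood estimate fails to exist in the first case, and exists in the second.
\end{corollary}

\proof
The cuts whose sign vectors lie in a given subspace are the vertices of a face, exposed by the projector to the orthogonal complement. So the first case follows as in Theorem \ref{t-few}. For the second, apply Theorem \ref{t-matrix}(a) to the first $\lceil(1+\varepsilon)n\rceil$ cuts. Finally, the maximum likelihood estimate exists if and only if the empirical first and second moments form an interior point of their polytope \cite{BN}, which is the cut polytope of $K_{n+1}$.
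\qed

\section{The Aggregation by Boros and Lee}\label{aggregation}

The models of \cite{BL} have variables $y^k_Q$ for $1\leq k\leq n$ and $|Q|\leq2$, which stand for the sums of the $x_S$ over $|S|=k$ and $S\supseteq Q$. They optimize $\sum_ky^k_\emptyset$ subject to
\begin{equation}\label{e-agg}
\sum_ky^k_Q=p_Q~~(Q\neq\emptyset),\qquad\sum_iy^k_i=ky^k_\emptyset,\qquad\sum_{j\neq i}y^k_{ij}=(k-1)y^k_i,
\end{equation}
and to inequalities $\sum_Qa_Qy^k_Q\geq0$, where $\sum_Qa_Q\prod_{i\in Q}Z_i$ is a quadratic function that is nonnegative on $\{0,1\}^V$. Let $QPB_d$ be the model that includes all such functions of at most $d$ variables, and let $LB(QPB_d)$ and $UB(QPB_d)$ be its optima. By \cite{BL}, the case $d=3$ is the model of \cite{YAT}, and the case $d=n$ is exact. The model $QPB^-$ tested in \cite{BL} is a relaxation of $QPB_4$.

\begin{theorem}\label{t-agg}
Consider a random input with equal weights and $N/n\to\ga\in(0,\infty)$. With high probability, for all $2\leq d\leq n^{1/3}$ we have
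\[
LB(QPB_d)=u\left(1-\frac{1+o(1)}n\right)\quad\text{ and }\quad UB(QPB_d)\geq u\sqrt n .
\]
\end{theorem}

\proof
We may take $u=1$. Let $t$ be $0$ or $n^{-1/2}$. Put $y^1_i=t$, $y^1_\emptyset=nt$, and $y^1_{ij}=0$, and replace each $p_i=p_{ii}$ by $p_i-t$. We shall represent the remaining input on two further levels.

By Hoeffding's inequality, with high probability $p_i=\frac12+\tO(n^{-1/2})$, $p_{ij}=\frac14+\tO(n^{-1/2})$ for $i\neq j$, and the numbers $\sum_jp_{ij}-np_i/2$ differ from one another by $\tO(1)$. Let $M_1=\sum_ip_i$, $M_2=\sum_{i,j}p_{ij}$, and $k_0=M_2/M_1=n/2+\tO(\sqrt n)$. The numbers $\sum_jp_{ij}-k_0p_i$ also differ by $\tO(1)$, and they add up to zero. So each of them is $\tO(1)$.

Let $\Lambda=\lfloor n^{2/5}\rfloor$ and $k_\pm=\lfloor k_0\rfloor\pm\Lambda$. Writing $y^\pm$ for $y^{k_\pm}$, define
\[
y^+_i=\frac{\sum_jp_{ij}-k_-p_i}{2\Lambda},\qquad y^-_i=p_i-y^+_i,
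\]
\[
y^\pm_\emptyset=\frac{\sum_iy^\pm_i}{k_\pm},\qquad y^\pm_{ij}=\frac{p_{ij}}2\pm(b_i+b_j),
\]
where the $b_i$ solve the equations
\[
(n-2)b_i+\sum_jb_j=(k_+-1)y^+_i-\frac12\sum_{j\neq i}p_{ij}\qquad\forall\, i\in V.
\]
Since $k_+y^+_i+k_-y^-_i=\sum_jp_{ij}$, all equations of \eqref{e-agg} hold. We have $y^\pm_i=\frac14+\tO(1/\Lambda)$. So the right hand sides above are $\tO(n/\Lambda)$, and $b_i=\tO(1/\Lambda)$. Consequently $2y^\pm_Q=2^{-|Q|}+\tO(1/\Lambda)$ for all $|Q|\leq2$.

Let $f$ be a nonnegative quadratic function of $d$ variables, with mean $\bar f$ under the uniform distribution. Hypercontractivity gives $\|f\|_2\leq9\bar f$. Hence the absolute values of its at most $d^2$ Fourier coefficients add up to at most $9d\bar f$. The left hand side of the corresponding inequality at $y^\pm$ is therefore $\frac12\bar f\,(1+\tO(d/\Lambda))\geq0$, and our solution is feasible.

For $t=n^{-1/2}$ its value is at least $nt=\sqrt n$. For $t=0$ its value is
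\[
y^+_\emptyset+y^-_\emptyset=\frac{(k_++k_-)M_1-M_2}{k_+k_-}=\frac{M_1^2}{M_2}\left(1+O(\Lambda^2/n^2)\right).
\]
On the other hand, every feasible solution has $\sum_kky^k_\emptyset=M_1$ and $\sum_kk^2y^k_\emptyset=M_2$. By the Cauchy--Schwarz inequality its value is at least $M_1^2/M_2$, the bound of \cite{CE}. Finally, the sizes $|S_s|$ have empirical mean $M_1=(1+o(1))n/2$ and empirical variance $M_2-M_1^2=(1+o(1))n/4$. Thus $M_1^2/M_2=1-(1+o(1))/n$.
\qed

\section{Conclusions}

For events that are uniform random subsets of $N$ sample points, the information carried by the pairwise probabilities changes abruptly at $N=n$. Below this threshold they determine the distribution, and above it they determine only what follows from linear identities. For equally likely points the Gallot--Kounias bound is within $o(u/n)$ of the sharp lower bound on both sides. Thus a single squared linear function of all $n$ variables does better on these inputs than all inequalities in at most $n^{1/3}$ variables together. The inequality given by this square is one of those described in \cite{BL}, and it can be added to their polynomial models at the cost of solving one linear system.

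We end with two remarks on the limits of these results.

\begin{remark}
We treated only the case in which a sample point belongs to an event with probability $1/2$. Symmetry is what removes the cubic term in \eqref{e-match}, and the estimate of $\gamma_s$ in Lemma \ref{l-diagram} fails for nodes of degree $3$. We do not know the threshold for other probabilities, nor the behavior at $\ga=1$.
\end{remark}

\begin{remark}
We do not claim that the order $\sqrt n$ in Theorem \ref{t-main}(c) is best possible, and we expect $Z^{\max}/u$ to be of order $n$ for every $\ga>1$. Our proof also gives no efficient way to find the alternative distributions whose existence it establishes.
\end{remark}

\end{document}
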